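\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}_n}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}

\title{Stochastic Intervention in Two Stages:\\
The Costs of Search and of Dimension Add Instead of Multiplying}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies how many units are needed to learn the best product
distribution over $K$ binary treatments. Outcomes lie in $[0,1]$, the treatments
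may interact arbitrarily, and the criterion is the expected outcome plus
$\lambda$ times the entropy. Let $\lambda\to0$ and $n=o(2^K)$. Over designs fixed
in advance, the minimax regret is $(1-\lambda\log_+(n/K))_++o(1)$. Over adaptive
designs, it is $(1-\lambda\log n)_++o(1)$ if $n\gg K/\lambda$ and tends to one if
$n\ll K/\lambda$, and two stages attain this. For example, at $\lambda=1/\log K$
two stages give vanishing regret with $K\log^2K$ units, while every one-stage
design needs $K^{2-o(1)}$. Moreover, for each $\lambda\le1$ and each tolerance,
beyond a sample size that does not depend on $K$, the two-stage regret is at most
$K/(8\lambda n)$ plus the tolerance. No sequential design improves the constant
$1/8$.
\end{abstract}

\section{Problem set-up}

An experiment has $n$ units and $K$ factors, each with two levels coded as
$\pm1$. Unit $i$ has a potential outcome $Y_i(t)$ for every
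$t\in\cT=\{-1,1\}^K$. It receives one combination $T_i$, and we observe
$Y_i=Y_i(T_i)$. We make two assumptions.
\begin{itemize}
\item \textit{Bounded outcomes.} The vectors $(Y_i(t))_{t\in\cT}$ are i.i.d.\
across units, with entries in $[0,1]$. Nothing else is assumed about the response
surface $c(t)=\E[Y_i(t)]$.
\item \textit{Randomization.} $T_i$ is a function of $(T_j,Y_j)_{j<i}$ and of
external randomness that is independent of all potential outcomes.
\end{itemize}
A stochastic intervention $\theta\in[0,1]^K$ sets factor $k$ to $+1$ with
probability $\theta_k$, independently over $k$. Chaudhuri \cite{Cha26} proposed
to summarize a factorial experiment by the maximizer of
\[
Q(\theta)=\E_\theta[c(T)]
-\lambda\sum_{k=1}^K\{\theta_k\log\theta_k+(1-\theta_k)\log(1-\theta_k)\}.
\]
We take $0<\lambda\le1$ throughout. As $\lambda$ decreases, the optimal
intervention may move further from the uniform distribution. The function $Q$ is
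not concave in general.

The minimax regret of a class of designs is
\[
R=\inf\ \sup\ \E\Big[\max_\theta Q(\theta)-Q(\hat\theta)\Big].
\]
The infimum is over designs in the class and estimators $\hat\theta$, and the
supremum is over laws of the potential outcomes. We write $R_U$ for the design
with i.i.d.\ uniform treatments. We write $R_1$ for \emph{one-stage} designs, in
which $(T_1,\dots,T_n)$ has any joint law that does not depend on outcomes, so
that fractions, blocks and replicates are allowed. We write $R_2$ for
\emph{two-stage} designs, in which a second batch is assigned after seeing the
first, and $R_\infty$ for fully sequential designs. The choice
$\hat\theta\equiv1/2$ has regret at most one, so
$R_\infty\le R_2\le R_1\le R_U\le1$.

In \cite{Cha26}, a plug-in estimator is shown to be consistent under the uniform
design when $K2^K=o(n)$ and the maximum is well separated. The case $n\ll2^K$ is
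raised there without a guarantee for the optimizer. Our main result,
Theorem~\ref{thm:main}, treats that case for all designs. Write
$x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. If $\lambda\to0$ and $n=o(2^K)$, then
\begin{align*}
R_U,\ R_1&=\big(1-\lambda\log_+(n/K)\big)_++o(1),\\
R_2,\ R_\infty&=
\begin{cases}
(1-\lambda\log n)_++o(1)&\text{if }\lambda n/K\to\infty,\\
1-o(1)&\text{if }\lambda n/K\to0.
\end{cases}
\end{align*}
Two costs appear in these formulas.
\begin{itemize}
\item \textbf{Search.} The optimal intervention can live on a set of uniform
measure about $e^{-1/\lambda}$, and the experiment has to find that set.
\item \textbf{Dimension.} The $K$ probabilities have to be estimated, which takes
of order $K/\lambda$ informative units.
\end{itemize}
A one-stage design pays the product of these costs, and a two-stage design pays
their sum. The obstacle to the second statement is that a first stage of size
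independent of $K$ cannot estimate even the vector of main effects. We show that
it can nevertheless carry out the global search, by comparing interventions whose
coordinates it never learns. The second stage is then a single estimate of main
effects. Its contribution to the regret is $K/(8\lambda n)$
(Theorem~\ref{thm:two}), and this constant is optimal even for surfaces that are
additive up to clipping (Theorem~\ref{thm:const}).

Jerzak, Chandra and Hazra \cite{JCH26} learn product interventions from conjoint
data through a fitted outcome model. Multi-round factorial designs have been
studied under interactions of bounded order \cite{SZU25} and under low tensor
rank \cite{WCSZ26}. The bounds of \cite{JDZZG26} for regularized multi-armed
bandits grow with the number of arms, which here is $2^K$. For evaluating one
given distribution by weighting, the exponential of the relative entropy is known
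to be the relevant sample size \cite{CD18}. The closest analogue of our
separation that we know is due to Diakonikolas, Kane and Ma \cite{DKM24}. For
learning a halfspace of bias $p$ under the Gaussian measure on $\R^d$, they
separate about $1/p+d$ membership queries from about $d/p$ label queries on a
pool of polynomial size. Their search is for one halfspace, whereas ours is for
the global maximum of a criterion built from an arbitrary surface. We take from
De, Mossel and Neeman \cite{DMN21} the idea of working implicitly with gradients
of a smoothed function at random points. Other borrowed tools are credited where
they are used.

\subsection{Product distributions}

We use the mean vector $m=2\theta-1$. Let $P_m$ be the product law on $\cT$ with
mean $m$, and let $U=P_0$. A real or vector valued function $f$ on $\cT$ is
identified with its multilinear extension, so that $f(m)=\E_{P_m}f(T)$. We write
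$\partial_S=\prod_{k\in S}\partial_k$, and $|\cdot|$ is the Euclidean norm. Put
\[
I(m)=\KL(P_m\|U),\qquad F(m)=c(m)-\lambda I(m),\qquad F^*=\max_mF(m).
\]
Then $Q(\theta)=F(m)+\lambda K\log2$, so the regret is $F^*-F(\hat m)$. For a
natural parameter $\eta$, with $\tanh$ acting coordinatewise, put
\[
A(\eta)=\sum_k\log\cosh\eta_k,\qquad
L_\eta(t)=\frac{dP_{\tanh\eta}}{dU}(t)=e^{\ip\eta t-A(\eta)},\qquad
J(\eta)=I(\tanh\eta).
\]
The same notation is used in other dimensions. The letter $C$ and the constants
in $O(\cdot)$ denote absolute constants.

Two reductions are used throughout. First, we replace $Y_i$ by a Bernoulli
variable with mean $Y_i$, so that outcomes are binary. Second, if
$I(m)>1/\lambda$ then $F(m)<0\le F(0)$. Hence every maximizer of $F$ has
$I\le1/\lambda$, and an estimator only improves if it is reset to $0$ whenever
$I(\hat m)>1/\lambda$. We call this \emph{truncation}. A truncated estimator has
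regret at most $2$ and, by part (b) below, satisfies $|\hat m|^2\le2/\lambda$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $X$ has independent coordinates with means $x_k$ and variances
$v_k$, then for every multilinear $f$,
\[
\E|f(X)-f(x)|^2=\sum_{S\ne\emptyset}|\partial_Sf(x)|^2\prod_{k\in S}v_k.
\]
\item[(b)] $\nabla^2I\succeq\mathrm{Id}$, $\nabla^2J\preceq\mathrm{Id}$ and
$|\nabla J(\eta)|\le|\eta|$. Hence $I(m)\ge|m|^2/2$ and $J(\eta)\le|\eta|^2/2$.
\item[(c)] $\TV(P_{\tanh\eta},P_{\tanh\eta'})\le|\eta-\eta'|/2$, and
$\TV(P_m,P_{(1-\gamma)m})\le\sqrt{\gamma I(m)}$ for $\gamma\in[0,1]$.
\item[(d)] For $u\ge0$,
\begin{equation}\label{eq:renyi}
uJ(\eta)\le A((1+u)\eta)-(1+u)A(\eta)\le(u+u^2)J(\eta).
\end{equation}
If $J(\eta)\le D$ and $y>0$, then
$P_{\tanh\eta}(\log L_\eta>D+2\sqrt{Dy})\le e^{-y}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The terms of $f(X)=\sum_S\partial_Sf(x)\prod_{k\in S}(X_k-x_k)$ are
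orthogonal.

(b) In one dimension, $I''(m)=1/(1-m^2)$, $J'(\eta)=\eta\sech^2\eta$ and
$J''(\eta)=(1-2\eta\tanh\eta)\sech^2\eta$.

(c) Since $\nabla^2A\preceq\mathrm{Id}$, the first pair has relative entropy at
most $|\eta-\eta'|^2/2$. In one dimension
$P_{(1-\gamma)m}=(1-\gamma)P_m+\gamma U$, so by convexity and summation over
coordinates the second pair has relative entropy at most $\gamma I(m)$. Apply
Pinsker's inequality.

(d) It suffices to prove \eqref{eq:renyi} in one dimension. Its middle term
$\psi(u)$ has $\psi(0)=0$, $\psi'(0)=J(\eta)$ and
\[
0\le\psi''(u)=\eta^2\sech^2((1+u)\eta)\le\eta^2\sech^2\eta
\le2\int_0^{|\eta|}z\sech^2z\,dz=2J(\eta).
\]
This gives \eqref{eq:renyi}. In any dimension the middle term equals
$\log\E_{P_{\tanh\eta}}L_\eta^u$, so Markov's inequality with $u=\sqrt{y/D}$
gives the tail bound. If $D=0$ then $L_\eta\equiv1$.
\end{proof}

\subsection{A smoothed criterion}\label{sec:smooth}

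From here to the end of Section~\ref{sec:weight}, fix a tolerance
$0<\delta\le\lambda$ and a search radius $0\le D\le1/\lambda$. We assume that
$\delta$ is below a small absolute constant, since Theorems~\ref{thm:two} and
\ref{thm:unif} are trivial otherwise. Set
\[
\gamma=\delta^3,\qquad\rho=1-\gamma,\qquad B=1/\gamma,\qquad\kappa=\gamma^5,
\]
so that $\lambda^{-2}\le B$ and $B^5=1/\kappa$. Define
\[
g(m)=c(\rho m),\qquad G(m)=g(m)-\lambda I(m),\qquad
\Phi(\eta)=G(\tanh\eta),\qquad\Gamma(m)=\nabla g(m)/\lambda,
\]
and $G^*=\max G$. Since $I(\rho m)\le I(m)$, and by Lemma~\ref{lem:basic}(c) at a
maximizer of $F$,
\begin{equation}\label{eq:FG}
F(\rho m)\ge G(m),\qquad G^*\ge F^*-\sqrt{\gamma/\lambda}\ge F^*-\delta.
\end{equation}
For $x\in[-1,1]^K$, each coordinate of $X\sim P_{\rho x}$ has variance at least
$\gamma$. Lemma~\ref{lem:basic}(a) with $f=c$ therefore gives
\begin{equation}\label{eq:deriv}
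\sum_{S\ne\emptyset}\gamma^{|S|}(\partial_Sg(x))^2\le1,
\qquad\text{and so}\qquad|\Gamma(x)|\le B,\quad
\|\nabla^2g(x)\|_{\mathrm{op}}\le2B.
\end{equation}
By Lemma~\ref{lem:basic}(b,c), both $\Phi$ and $\eta\mapsto F(\tanh\eta)$ are
$2B$-Lipschitz on the ball $|\eta|\le B$.

Fix a maximizer $\tilde m$ of $G$. It is interior, because $I$ has infinite slope
at the boundary. Write $\tilde m=\tanh\tilde\eta$. The first-order condition is
the usual mean-field equation (see, for instance, \cite{EG18}). As $\Gamma$ is
multilinear, it reads
\begin{equation}\label{eq:fixed}
\tilde\eta=\Gamma(\tilde m)=\E_{P_{\tilde m}}\Gamma(T).
\end{equation}

\section{Pilot experiment}

\subsection{Candidate interventions}

Put
\[
M=\exp\Big(D+1+2\sqrt{3(D+1)\log(1/\kappa)}\Big),\qquad
s=\lceil\kappa^{-6}\rceil,\qquad N=\lceil8sM\rceil.
\]
By Lemma~\ref{lem:basic}(d), in any dimension,
\begin{equation}\label{eq:tail}
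J(\eta)\le D+1\quad\Longrightarrow\quad P_{\tanh\eta}(L_\eta>M)\le\kappa^3.
\end{equation}
Draw a \emph{pool} $X_1,\dots,X_N$ independently from $U$. Each tuple
$\bi=(i_1,\dots,i_s)\in\{1,\dots,N\}^s$ names a candidate
\[
\eta_{\bi}=\frac1s\sum_{j=1}^s\Gamma(X_{i_j}),\qquad|\eta_{\bi}|\le B.
\]
The experimenter knows the tuples but not the vectors $\eta_{\bi}$. The next
lemma combines rejection sampling with Maurey's empirical method \cite{Pis81}.

\begin{lemma}\label{lem:pool}
If $I(\tilde m)\le D$, then with probability $1-O(\kappa)$ some tuple satisfies
$\Phi(\eta_{\bi})\ge G^*-O(\kappa)$ and $J(\eta_{\bi})\le D+1/2$.
\end{lemma}

\begin{proof}
Extend the pool to an infinite i.i.d.\ sequence, and accept $X_i$ with
probability $\min\{L_{\tilde\eta}(X_i),M\}/M$. By \eqref{eq:tail}, the acceptance
probability is at least $1/(2M)$, and the accepted points are i.i.d.\ from a law
within total variation $\kappa^3$ of $P_{\tilde m}$. By \eqref{eq:fixed}, the
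mean of $\Gamma$ under this law is within $2B\kappa^3\le2\kappa^2$ of
$\tilde\eta$. The average of $\Gamma$ over the first $s$ accepted points has mean
squared distance at most $B^2/s\le\kappa^5$ from that mean. It is thus within
$3\kappa^2$ of $\tilde\eta$ with probability at least $1-\kappa$. By Chebyshev's
inequality, these $s$ points are among the first $N$ with probability at least
$1-1/s$. The Lipschitz bounds for $\Phi$ and $J$ finish the proof.
\end{proof}

\subsection{Random aliasing}

Let $q=\lceil\kappa^{-8}\rceil$, and let $H$ be a $K\times q$ matrix whose rows
are independent and uniform on $\{\pm e_1,\dots,\pm e_q\}$. For
$z\in\{-1,1\}^q$, the vector $Hz$ is a treatment combination in which the factors
move together in $q$ groups. This is a randomized form of group screening
\cite{Wat61}, and $H^\top$ is the sketch of \cite{CCF02}. For $\zeta\in\R^q$, let
$P^H_\zeta$ be the law of $HZ$, given $H$, when $Z\sim P_{\tanh\zeta}$. The
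second moment computation below is related to the hidden matching argument of
\cite{GKKRW07}.

\begin{lemma}\label{lem:alias}
Fix $\eta\in\R^K$ with $|\eta|\le B$, and let $\zeta=H^\top\eta$.
\begin{enumerate}
\item[(a)] The average of $P^H_\zeta$ over $H$ is within total variation
$O(\kappa^3)$ of $P_{\tanh\eta}$.
\item[(b)] With probability at least $7/8$,
$\ |\E_{P^H_\zeta}g-g(\tanh\eta)|+|J(\zeta)-J(\eta)|=O(\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For now allow $|\eta|\le2B$. Let $f:\cT\to[0,1]$ and $\phi=fL_\eta$, and let
$Z,Z'$ be independent and uniform on $\{-1,1\}^q$. Put $S_f=\E[\phi(HZ)\mid H]$.
Since $\ip\eta{HZ}=\ip\zeta Z$,
\begin{equation}\label{eq:S}
S_1=e^{A(\zeta)-A(\eta)},\qquad S_f=S_1\,\E_{P^H_\zeta}f.
\end{equation}
Given $Z,Z'$, the pairs $((HZ)_k,(HZ')_k)$ are i.i.d.\ with uniform marginals and
correlation $w=\ip Z{Z'}/q$. Hence $\E S_f=f(\tanh\eta)$ and
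$\E S_f^2=\E\,p(w)$, where
\[
p(w)=\sum_{j\ge0}a_jw^j,\qquad a_j=\sum_{|S|=j}(\partial_S\phi(0))^2.
\]
Here $p(w)$ is the expectation of $\phi(T)\phi(T')$ for a $w$-correlated pair,
and $a_0=(\E S_f)^2$. As $0\le\phi\le L_\eta$, for $w\in[0,1]$ we have
\[
p(w)\le\prod_k(1+w\tanh^2\eta_k)\le e^{bw},\qquad b=4B^2.
\]
With $w_0=\max(|w|,1/b)$, it follows that
$\sum_{j\ge2}a_j|w|^j\le(w/w_0)^2p(w_0)\le b^2w^2e^{1+b|w|}$. Now $\E w=0$,
$\E w^4\le3/q^2$, and $\E e^{2b|w|}\le2e^{2b^2/q}=O(1)$. The Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:varS}
\mathrm{Var}(S_f)=O(B^4/q)=O(\kappa^6).
\end{equation}

For (a), \eqref{eq:S} shows that
$|\E\,\E_{P^H_\zeta}f-f(\tanh\eta)|\le\E|1-S_1|=O(\kappa^3)$ for every such $f$.

For (b), let $u=\kappa^2$. Apply \eqref{eq:varS} and Chebyshev's inequality to
the three pairs $(g,\eta)$, $(1,\eta)$ and $(1,(1+u)\eta)$. By \eqref{eq:S}, with
probability at least $7/8$ the differences
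\[
\E_{P^H_\zeta}g-g(\tanh\eta),\qquad A(\zeta)-A(\eta),\qquad
A((1+u)\zeta)-A((1+u)\eta)
\]
are all $O(\kappa^3)$. Using \eqref{eq:renyi} for both $\eta$ and $\zeta$,
\[
J(\eta)/(1+u)-O(\kappa)\le J(\zeta)\le(1+u)J(\eta)+O(\kappa).
\]
Finally, $uJ(\eta)\le\kappa^2B^2\le\kappa$.
\end{proof}

\subsection{The design}

Let $\tau=\kappa^7$ and $\ell=\lceil\kappa^{-27}\rceil$. Given the pool, one
\emph{block} of the pilot draws a fresh matrix $H$, with columns
$u_1,\dots,u_q$, and runs two sets of units.
\begin{itemize}
\item For each $i\le N$ and $j\le q$, assign $\ell$ units independently from
$P_{\rho(X_i+\tau u_j)}$ and $\ell$ units from $P_{\rho X_i}$. These laws exist
because $\rho(1+\tau)\le1$. Divide the difference of the two mean outcomes by
$\lambda\tau$, and call the result the $j$th coordinate of
$\hat\Gamma_i\in\R^q$.
\item Draw $Z_1,\dots,Z_N$ independently and uniformly from $\{-1,1\}^q$. For
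each $i$, assign one unit from $P_{\rho HZ_i}$ and call its outcome $Y'_i$.
\end{itemize}
For every tuple, the block provides a vector and a score,
\[
\hat\zeta_{\bi}=\frac1s\sum_{j=1}^s\hat\Gamma_{i_j},\qquad
\hat\Phi_{\bi}=\frac1N\sum_{i=1}^NY'_i\min\{L_{\hat\zeta_{\bi}}(Z_i),M\}
-\lambda J(\hat\zeta_{\bi}).
\]
The number of \emph{scoring blocks} is the least odd integer above
$8\log(N^s/\kappa)$. Let $\bi^\circ$ be a tuple with the largest median score
over these blocks, let $\hat G$ be that median, and put
$\eta^\circ=\eta_{\bi^\circ}$. The pilot also contains
$r=\lfloor1/\kappa\rfloor$ further blocks. From the $j$th of them we simulate a
point $W_j\sim P^H_{\hat\zeta_{\bi^\circ}}$, using that block's $H$ and
$\hat\zeta$. This simulation uses no further units. Blocks are independent given
the pool.

\begin{theorem}\label{thm:pilot}
The pilot is a one-stage design with $O(\kappa^{-48}M)$ units, for every $K$.
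\begin{enumerate}
\item[(a)] With probability $1-O(\kappa)$, we have
$\hat G\le\Phi(\eta^\circ)+O(\kappa)$ and, if $I(\tilde m)\le D$, also
$\hat G\ge G^*-O(\kappa)$.
\item[(b)] Given the pool and the scoring blocks, the law of $(W_1,\dots,W_r)$ is
within total variation $O(\kappa)$ of $P_{\tanh\eta^\circ}^{\otimes r}$.
\end{enumerate}
\end{theorem}

\begin{proof}
No assignment depends on an outcome. A block has
$(2\ell q+1)N=O(\kappa^{-41}M)$ units, and there are $O(\kappa^{-7})$ blocks
because $\log N=O(1/\kappa)$.

Condition on the pool and consider one block. Given $H$, the $j$th coordinate of
$\hat\Gamma_i$ has variance at most $1/(\lambda^2\tau^2\ell)\le\kappa^{12}$ and
mean
\[
\frac{g(X_i+\tau u_j)-g(X_i)}{\lambda\tau}
=\ip{u_j}{\Gamma(X_i)}+\frac1{\lambda\tau}
\sum_{|S|\ge2}\tau^{|S|}\partial_Sg(X_i)\prod_{k\in S}u_{jk}.
\]
The coordinates of $u_j$ are independent, centred and bounded by one. So the
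terms of the last sum are orthogonal, and by \eqref{eq:deriv} the remainder has
mean square at most $(\lambda\tau)^{-2}(\tau^2/\gamma)^2\le\kappa^{12}$. Fix a
tuple and write $\zeta=H^\top\eta_{\bi}$ and $\hat\zeta=\hat\zeta_{\bi}$. Summing
over $j$ and using Jensen's inequality,
\begin{equation}\label{eq:sketch}
\E|\hat\zeta-\zeta|^2=O(\kappa^4).
\end{equation}
Also $\E|\zeta|^2=|\eta_{\bi}|^2\le B^2$. Given $H$ and $\hat\zeta$, the average
in $\hat\Phi_{\bi}$ has variance at most $M/N\le\kappa^2$, and its mean lies
between
\[
\E_{P^H_{\hat\zeta}}g-P_{\tanh\hat\zeta}(L_{\hat\zeta}>M)
\qquad\text{and}\qquad\E_{P^H_{\hat\zeta}}g.
\]
By Markov's inequality, the following hold together with probability at least
$3/4$: the event of Lemma~\ref{lem:alias}(b); $|\hat\zeta-\zeta|=O(\kappa^2)$;
$|\zeta|=O(B)$; and the average is within $O(\kappa)$ of its conditional mean. On
this event, Lemma~\ref{lem:basic}(b,c) lets us replace $\zeta$ by $\hat\zeta$ in
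Lemma~\ref{lem:alias}(b). Therefore
\[
\hat\Phi_{\bi}\le\Phi(\eta_{\bi})+O(\kappa).
\]
If moreover $J(\eta_{\bi})\le D+1/2$, then $J(\hat\zeta)\le D+1$, and
\eqref{eq:tail} gives $\hat\Phi_{\bi}\ge\Phi(\eta_{\bi})-O(\kappa)$.

By Hoeffding's inequality, the median over the scoring blocks satisfies the same
inequalities except with probability $\kappa N^{-s}$. A union bound over tuples
and Lemma~\ref{lem:pool} prove (a).

For (b), the tuple $\bi^\circ$ is fixed by the conditioning and the remaining
blocks are independent. By \eqref{eq:sketch}, Lemma~\ref{lem:basic}(c) and
Lemma~\ref{lem:alias}(a), the law of each $W_j$ is within total variation
$O(\kappa^2)$ of $P_{\tanh\eta^\circ}$. Sum over the $r\le1/\kappa$ blocks.
\end{proof}

\section{Two-stage estimator}

The pilot supplies approximate draws from the selected intervention, although it
does not supply that intervention's coordinates. We use the draws to design the
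second stage. If $\hat G\le1-\lambda D+\delta$, we stop and report $\hat m=0$.
Otherwise let
\[
\bar W=\frac1r\sum_{j=1}^rW_j,\qquad x=\rho\bar W,
\]
and assign the remaining $n_2$ units independently from $P_x$. Estimate the
rescaled main effects by
\[
\hat\eta=\frac1{n_2}\sum_{i=1}^{n_2}\xi_i,\qquad
\xi_{ik}=\frac\rho\lambda\Big(Y_i-\frac12\Big)\frac{T_{ik}-x_k}{1-x_k^2},
\]
and report the truncation of $\hat m=\rho\tanh\hat\eta$.

When $K$ is large, $\bar W$ is far from optimal, because its sampling noise costs
a great deal of entropy. The proof shows that the main effects at $\bar W$ are
nevertheless close to those at the selected intervention. The next lemma says
that these main effects suffice.

\begin{lemma}\label{lem:update}
If $G(m)\ge G^*-\varepsilon$, then $\Phi(\Gamma(m))\ge G^*-17B^4\varepsilon$.
\end{lemma}

\begin{proof}
Let $m'=\tanh\Gamma(m)$ and $d=m'-m$. Since $\nabla I(m')=\Gamma(m)$ and
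$\nabla^2I\succeq\mathrm{Id}$, we have
$\ip{\Gamma(m)}d-I(m')+I(m)\ge|d|^2/2$. By \eqref{eq:deriv} and the convexity of
$I$, for $a\in[0,1]$,
\[
G(m+ad)-G(m)\ge a\lambda\{\ip{\Gamma(m)}d-I(m')+I(m)\}-Ba^2|d|^2
\ge(a\lambda/2-Ba^2)|d|^2.
\]
The choice $a=\lambda/(4B)$ gives $|d|^2\le16B\varepsilon/\lambda^2$. The choice
$a=1$ then gives $G(m')\ge G(m)-B|d|^2\ge G^*-17B^4\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:two}
There is an absolute constant $C$ with the following property. Let $K\ge1$,
$0<\delta\le\lambda\le1$ and $0\le D\le1/\lambda$. If
\[
n\ge n_0(D,\delta):=C\delta^{-C}\exp\big(D+C\sqrt{D\log(1/\delta)}\big),
\]
then
\[
R_2\le\max\Big\{1-\lambda D,\ \frac K{8\lambda n}\Big\}+C\delta.
\]
In particular, $R_2\le K/(8\lambda n)+C\delta$ for all $K$ once
$n\ge n_0(1/\lambda,\delta)$.
\end{theorem}

\begin{proof}
We may assume $K\le8\lambda n$. For $C$ large, the pilot uses at most $\delta n$
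units. Then $n_2\ge(1-\delta)n$, $K\le16n_2$ and $n_2\ge\delta^{-38}$. Since the
regret is at most $2$, at a cost of $O(\kappa)$ we may condition on a pool and
scoring blocks for which Theorem~\ref{thm:pilot}(a) holds.

\smallskip\noindent\emph{Step 1: the stopping rule.}
If $I(\tilde m)>D$ then $G^*\le1-\lambda D$, and otherwise
$G^*\le\hat G+O(\kappa)$. So if we stop, then $G^*\le1-\lambda D+O(\delta)$. By
\eqref{eq:FG} and $F(0)\ge0$, the regret is then at most
$1-\lambda D+O(\delta)$. If we do not stop, then
$G^*\ge\Phi(\eta^\circ)\ge\hat G-O(\kappa)>1-\lambda D$. This forces
$I(\tilde m)\le D$, and hence $m^\circ=\tanh\eta^\circ$ satisfies
$G(m^\circ)\ge G^*-O(\kappa)$.

We continue in the second case. By Theorem~\ref{thm:pilot}(b), at a further cost
of $O(\kappa)$ we may take $W_1,\dots,W_r$ to be i.i.d.\ from $P_{m^\circ}$.
Truncation only increases $F$, and $F(\rho\tanh\hat\eta)\ge\Phi(\hat\eta)$. By
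\eqref{eq:FG}, it remains to show that
\begin{equation}\label{eq:goal}
\E\,\Phi(\hat\eta)\ge G^*-\frac K{8\lambda n}-O(\delta).
\end{equation}

\smallskip\noindent\emph{Step 2: the target of the second stage.}
Put $\eta^\dagger=\Gamma(\bar W)$. The coordinates of $\bar W$ are independent,
with the same means as those of $W_1$ and with variances smaller by the factor
$1/r$. Applying Lemma~\ref{lem:basic}(a) to both vectors,
\[
\E|\eta^\dagger-\Gamma(m^\circ)|^2
\le\frac1r\,\E|\Gamma(W_1)-\Gamma(m^\circ)|^2\le\frac{B^2}r.
\]
Lemma~\ref{lem:update} and the Lipschitz bound for $\Phi$ give
\begin{equation}\label{eq:dagger}
\E\,\Phi(\eta^\dagger)\ge G^*-O(B^4\kappa)-2B^2/\sqrt r\ge G^*-O(\delta).
\end{equation}
Given $\bar W$, we have $\E[c(T)(T_k-x_k)]=(1-x_k^2)\partial_kc(x)$ for
$T\sim P_x$, and $(Y_i-\frac12)^2=\frac14$. Hence
\[
\E[\xi_i\mid\bar W]=\eta^\dagger,\qquad
\E[\xi_i\xi_i^\top\mid\bar W]=\mathrm{diag}(v),\qquad
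v_k=\frac{\rho^2}{4\lambda^2(1-x_k^2)}.
\]
Since $1-|x_k|\ge\gamma$, we have $v_k\le B^2$ and $|\xi_{ik}|\le B^2/2$.

\smallskip\noindent\emph{Step 3: the entropy term.}
We have $\sum_k(1-x_k^2)^{-1}\le K+B|x|^2$ and
$\E|x|^2\le|m^\circ|^2+K/r\le B^2+K/r$. As $\nabla^2J\preceq\mathrm{Id}$ and
$\hat\eta$ is conditionally unbiased,
\begin{equation}\label{eq:pen}
\lambda\,\E[J(\hat\eta)-J(\eta^\dagger)]
\le\frac\lambda{2n_2}\E\sum_kv_k
\le\frac{K(1+B/r)+B^3}{8\lambda n_2}\le\frac K{8\lambda n}+O(\delta).
\end{equation}

\smallskip\noindent\emph{Step 4: the outcome term.}
Let $h(\eta)=g(\tanh\eta)$. Its first three derivatives in a direction $u$ are
the expectations, under $P_{\tanh\eta}$, of $g(T)$ times
\[
V,\qquad V^2-\E V^2,\qquad V^3-3V\,\E V^2-\E V^3,
\qquad\text{where }V=\ip u{T-\tanh\eta}.
\]
By Hoeffding's inequality the $j$th derivative is $O(|u|^j)$ for $j\le3$,
uniformly in $\eta$. Because $g$ is multilinear,
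$\partial_k^2h=-2\tanh(\eta_k)\,\partial_kh$. Therefore
\[
\Big|\sum_kv_k\,\partial_k^2h(\eta)\Big|
\le2B^2|\eta|\,|\nabla h(\eta)|=O(B^2|\eta|).
\]
Condition on $\bar W$ and consider the martingale
$\eta^{(j)}=\eta^\dagger+n_2^{-1}\sum_{i\le j}(\xi_i-\eta^\dagger)$, which runs
from $\eta^\dagger$ to $\hat\eta$. Its increments are independent, with
covariance $(\mathrm{diag}(v)-\eta^\dagger\eta^{\dagger\top})/n_2^2$ and norm at
most $B^2\sqrt K/n_2$. Also $\E|\eta^{(j)}|^2\le B^2+KB^2/n_2=O(B^2)$. Expand $h$
to second order at each step. The linear term has mean zero, the quadratic term
has mean $O(B^3/n_2^2)$, and the remainder is $O(B^6K^{3/2}/n_2^3)$. Summing over
the $n_2$ steps,
\begin{equation}\label{eq:out}
|\E[h(\hat\eta)-h(\eta^\dagger)]|=O(B^6/\sqrt{n_2})=O(\delta).
\end{equation}
Since $\Phi=h-\lambda J$, the bounds \eqref{eq:dagger}, \eqref{eq:pen} and
\eqref{eq:out} give \eqref{eq:goal}.
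\end{proof}

The proof also gives coordinatewise inference when $K\gg n$. Take $D=1/\lambda$
and always run the second stage. Then $I(\tilde m)\le D$ automatically, and
Step~2 does not use any relation between $K$ and $n_2$. Off the good events, the
regret of $\rho\tanh\eta^\dagger$ is at most $1+B^2$. So this data-dependent
intervention has expected regret $O(\delta)$. By Hoeffding's inequality, the
intervals $\hat\eta_k\pm B^2\sqrt{\log(2K/\alpha)/(2n_2)}$ cover all coordinates
of $\eta^\dagger$ with probability at least $1-\alpha$.

\section{Weighting estimator}\label{sec:weight}

For one stage it is enough to use the uniform design and the weighting estimator
of \cite{Cha26}, with weights truncated as in \cite{Ion08}. The proof is a
standard covering argument.

\begin{theorem}\label{thm:unif}
Let $0<\delta\le\lambda\le1$ and $0\le D\le1/\lambda$, and let the constant $C$
in $n_0$ be large enough. If $n\ge K\,n_0(D,\delta)$, then
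$R_U\le1-\lambda D+C\delta$.
\end{theorem}

\begin{proof}
Take a $\gamma^2$-net of the ball $|\eta|\le B$ with at most $(3B^3)^K$ points
(see \cite{Ver18}). Let $\mathcal N$ consist of $0$ and the net points with
$J\le D$. The natural parameter of $\rho\tilde m$ has norm at most
$|\tilde\eta|\le B$. So by \eqref{eq:FG} some net point has
$F(\tanh\eta)\ge F^*-O(\delta)$. If this point is not in $\mathcal N$, then
$F^*\le1-\lambda D+O(\delta)$. In either case,
\[
\max_{\eta\in\mathcal N}F(\tanh\eta)\ge F^*-(1-\lambda D)-O(\delta).
\]
Let $M'=\exp(D+2\sqrt{D\log(1/\delta)})$, and maximize
\[
\frac1n\sum_{i=1}^nY_i\min\{L_\eta(T_i),M'\}-\lambda J(\eta)
\]
over $\mathcal N$. By Lemma~\ref{lem:basic}(d), this estimates $F(\tanh\eta)$
with bias at most $\delta$. The summands lie in $[0,M']$ and have variance at
most $M'$. By Bernstein's inequality, a deviation above $\delta$ has probability
at most $2\exp(-n\delta^2/(3M'))$. The sum of these probabilities over
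$\mathcal N$ is at most $\delta$, and the regret never exceeds $2$.
\end{proof}

\section{Curse of dimensionality: lower bounds for all designs}

Each proof in this section puts a prior on $c$, takes Bernoulli outcomes, and
bounds the average regret of an arbitrary truncated estimator. We begin with the
cost of search.

\begin{theorem}\label{thm:needle}
If $\lambda\to0$ and $n=o(2^K)$, then $R_\infty\ge1-\lambda\log n-o(1)$.
\end{theorem}

\begin{proof}
Let $d=\min\{K,\lceil\log_2(n/\lambda)\rceil\}$. Let $c(t)$ be the indicator that
the first $d$ coordinates of $t$ equal a uniformly random pattern. Fixing those
coordinates shows that
$F^*\ge1-\lambda d\log2\ge1-\lambda\log(2n/\lambda)$. Compare the experiment with
a run in which all outcomes are zero, using the same external randomness. The
latter run is independent of the pattern. So the two runs differ with probability
at most $n2^{-d}$, and the output of the latter has expected outcome $2^{-d}$.
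Thus $\E F(\hat m)\le(n+1)2^{-d}\le2\lambda+2n2^{-K}=o(1)$.
\end{proof}

For the cost of dimension, let $v\sim\mathcal N(0,\mathrm{Id}_K)$ and
\[
c(t)=\sin^2\vartheta(z(t)),\qquad z(t)=\ip vt/\sqrt K,\qquad
\cI=4\sum_{i=1}^n\E\,\vartheta'(z(T_i))^2,
\]
where $\vartheta:\R\to[0,\pi/2]$ is Lipschitz and piecewise $C^1$. The following
lemma collects two standard consequences of a bound on Fisher information.

\begin{lemma}\label{lem:info}
Under any sequential design, for all estimators $\hat u,\hat v\in\R^K$ with
$|\hat u|\le1$,
\[
\E\ip{\hat u}v^2\le2\cI+2,\qquad\E|\hat v-v|^2\ge\frac{K^2}{K+\cI}.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality we may condition on the external randomness. The data are
then a string $y\in\{0,1\}^n$, and the square root of its probability $p_v(y)$ is
a product of sines and cosines. For Lipschitz functions $f,\varphi$ of $v$,
\[
|\nabla(f\sin\varphi)|^2+|\nabla(f\cos\varphi)|^2
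=|\nabla f|^2+f^2|\nabla\varphi|^2
\]
almost everywhere. Induction on $n$ gives
$4\sum_y\E|\nabla_v\sqrt{p_v(y)}|^2=\cI$. Thus $\cI$ is the prior mean of the
trace of the Fisher information, and the second claim is the multivariate van
Trees inequality \cite{GL95}.

The Gaussian logarithmic Sobolev inequality \cite{Gro75} states that
$\E[f^2\log(f^2/\E f^2)]\le2\E|\nabla f|^2$. Apply it to $f=\sqrt{p_v(y)}$ and
sum over $y$. This shows that the mutual information between $v$ and the data is
at most $\cI/2$. If $\hat u$ were independent of $v$, we would have
$\E e^{\ip{\hat u}v^2/4}\le\sqrt2$. The variational formula for relative entropy
now gives $\frac14\E\ip{\hat u}v^2\le\cI/2+\log\sqrt2$.
\end{proof}

\begin{theorem}\label{thm:ramp}
Let $\lambda\to0$ and $\lambda K\to\infty$.
\begin{enumerate}
\item[(a)] If $\lambda n/K\to0$, then $R_\infty\to1$.
\item[(b)] If $\limsup\lambda\log(n/K)\le y$ for some $y\ge0$, then
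$\liminf R_1\ge1-y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\alpha,\varepsilon>0$, and put $a=\alpha/\sqrt\lambda$ and
$\beta=(1+2\varepsilon)a$. Let $\vartheta$ equal $0$ below $a$, equal $\pi/2$
above $(1+\varepsilon)a$, and be linear in between.

Consider the intervention $\eta=\beta v/\sqrt K$, which has
$\E J(\eta)\le\beta^2/2$. Under it, given $v$, the variable $z(T)$ has variance
at most $|v|^2/K$ and mean at least
\[
\beta\Big(\frac{|v|^2}K-\frac{\beta^2}{3K^2}\sum_kv_k^4\Big).
\]
Since $\beta\to\infty$ and $\beta^2/K\to0$, we have $z(T)\ge(1+\varepsilon)a$
with probability tending to one. Hence
\[
\E F^*\ge1-(1+2\varepsilon)^2\alpha^2/2-o(1).
\]
On the other hand, $c(t)\le z(t)^2/a^2$ and $|\hat m|^2\le2/\lambda$. By
Lemma~\ref{lem:info},
\[
\E F(\hat m)\le\frac{\E|v|^2+\E\ip v{\hat m}^2}{a^2K}
\le\frac\lambda{\alpha^2}+\frac{4(\cI+1)}{\alpha^2K},
\]
which tends to zero whenever $\cI=o(K)$.

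For every design, $\cI\le\pi^2\lambda n/(\varepsilon\alpha)^2$. Letting
$\alpha\downarrow0$ proves (a). In a one-stage design $T_i$ is independent of
$v$, so $z(T_i)$ is standard normal and
\[
\cI\le\frac{\pi^2\lambda n}{(\varepsilon\alpha)^2}\,e^{-\alpha^2/(2\lambda)}.
\]
This is $o(K)$ when $\alpha^2/2>y$. Letting $\alpha^2/2\downarrow y$ and
$\varepsilon\downarrow0$ proves (b).
\end{proof}

\begin{theorem}\label{thm:const}
Let $\omega=\lambda n/K$. If $1/K\le\lambda\le1$, then
\[
R_\infty\ge\frac K{8\lambda n}\big(1-C\omega^{-2/9}\big).
\]
\end{theorem}

\begin{proof}
Put $b=\omega^{-1/9}$. We may assume $b\le1/4$. Let $u=v/(b\sqrt n)$, so that
$\E|u|^2=\lambda b^7$. Let $c(t)$ be $\frac12+\ip ut$ clipped to
$[\frac12-b,\frac12+b]$. This prior has the form above, and the identity
$4\vartheta'^2=(dc/dz)^2/\{c(1-c)\}$ gives $\cI\le4K/\{b^2(1-4b^2)\}$.

Clipping changes a value by at most $\ip ut^4/b^3$. So for every $m$,
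\[
\big|c(m)-\tfrac12-\ip um\big|=O\big(|u|^4(1+|m|^4)/b^3\big).
\]
The right side has expectation $O(b^{11})$ at $m=\hat m$, where
$|m|^2\le2/\lambda$, and also at $m=\tanh(u/\lambda)$, where
$|m|\le|u|/\lambda$. At the latter point,
\[
\ip um-\lambda I(m)=\lambda A(u/\lambda)
\ge\frac{|u|^2}{2\lambda}-\frac{\sum_ku_k^4}{12\lambda^3},
\]
and $\E\sum_ku_k^4/\lambda^3=3b^{14}/(\lambda K)\le3b^{14}$. At $\hat m$,
Lemma~\ref{lem:basic}(b) gives
\[
\ip u{\hat m}-\lambda I(\hat m)
\le\frac{|u|^2}{2\lambda}-\frac{|u-\lambda\hat m|^2}{2\lambda}.
\]
Combining these bounds with Lemma~\ref{lem:info},
\[
\E[F^*-F(\hat m)]\ge\frac{\E|u-\lambda\hat m|^2}{2\lambda}-O(b^{11})
\ge\frac K{2\lambda n}\cdot\frac1{b^2+4/(1-4b^2)}-O(b^{11}).
\]
Since $K/(\lambda n)=b^9$, the right side is
$\frac K{8\lambda n}(1-O(b^2))$.
\end{proof}

\section{High dimension}

We now combine the bounds. Limits are taken along arbitrary sequences of triples
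$(n,K,\lambda)$ with $0<\lambda\le1$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] If $\lambda\to0$ and $n=o(2^K)$, then both $R_U$ and $R_1$ equal
$(1-\lambda\log_+(n/K))_++o(1)$.
\item[(b)] Let $\lambda\to0$ and $n=o(2^K)$. If $\lambda n/K\to\infty$, then both
$R_2$ and $R_\infty$ equal $(1-\lambda\log n)_++o(1)$. If $\lambda n/K\to0$, then
both tend to one.
\item[(c)] Let $K\to\infty$ and $\liminf\lambda\log K>1$, where $\lambda$ may be
fixed or may tend to zero. If $\omega=\lambda n/K\to\infty$ and
$\omega=K^{o(1)}$, then both $R_2$ and $R_\infty$ equal
$(1+o(1))K/(8\lambda n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds in (a) and (b), take $\delta=\lambda$. For small $\lambda$,
we have $\log n_0(D,\lambda)\le D+\lambda^{-3/4}$ for all $D\in[0,1/\lambda]$.
Apply Theorem~\ref{thm:unif} with
$D=\min\{1/\lambda,\log(n/K)-\lambda^{-3/4}\}$ and Theorem~\ref{thm:two} with
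$D=\min\{1/\lambda,\log n-\lambda^{-3/4}\}$. If the relevant $D$ is negative, the
claimed regret is $1-o(1)$ and the bound $R_U\le1$ suffices.

The first lower bound in (b) is Theorem~\ref{thm:needle}. For the other lower
bounds, pass to a subsequence on which $\lambda\log_+(n/K)$ has a limit in
$[0,\infty]$, and on which $\lambda K$ either tends to infinity or is bounded. In
the first case apply Theorem~\ref{thm:ramp}. In the second case
$\lambda\log K\to0$, so (a) follows from Theorem~\ref{thm:needle}. If in addition
$\lambda n/K\to0$, then $n=o(\lambda^{-2})$, so $\lambda\log n\to0$ and the same
theorem gives $R_\infty\to1$.

For (c), the lower bound is Theorem~\ref{thm:const}. For the upper bound, take
$D=1/\lambda$ and $\delta=\min(\lambda,\omega^{-2})$. Then
$\log(1/\delta)=o(\log K)$ and $\limsup D/\log K<1$. So eventually
$n_0(D,\delta)\le K\le n$, and Theorem~\ref{thm:two} gives
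$R_2\le1/(8\omega)+C\omega^{-2}$.
\end{proof}

We close with some consequences and limitations.
\begin{itemize}
\item \textbf{A quadratic gap.} Take $\lambda=1/\log K$ and
$n=\lceil K\log^2K\rceil$. Then $R_2\to0$, while $R_1\to1$. In the worst case,
every one-stage design is then asymptotically no better than running no
experiment. For $R_1\to0$ one needs $n\ge K^{2-o(1)}$.
\item \textbf{Exponentially many units.} The scaling $n=\alpha^K$ is proposed in
\cite{Cha26}. If $1<\alpha<2$ and $\lambda=\beta/K$ for a fixed $\beta>0$, all
four minimax regrets tend to $(1-\beta\log\alpha)_+$. Here search dominates, and
adaptivity does not change the limit.
\item \textbf{What is not settled.} When $\lambda n/K$ has a finite positive
limit, we give bounds on the adaptive regret but not its exact limit. The power
of $1/\delta$ in $n_0$ is very large and has not been optimized. The pilot also
enumerates $N^s$ tuples, a number that is independent of $K$ but exponential in a
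power of $1/\delta$. The design therefore establishes the sample complexity, but
it is not practical as it stands.
\end{itemize}

\end{document}
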